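# A Short Proof of the Stability Criterion for Anticipatory Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**— Arslan and Shamma stated, with the proof omitted, an eigenvalue criterion for derivative action with a fast filter to stabilize an interior stationary point of admissible learning dynamics. We give a short proof for continuously differentiable dynamics. Each eigenvalue of the original Jacobian produces two poles, and the two inequalities of the criterion are read off from the sum of these poles and the sum of their reciprocals. Neither a Routh–Hurwitz test nor perturbation theory is used. For a positive gain and a nonsingular Jacobian, the criterion is necessary and sufficient for local asymptotic stability, except at no more than one value of the gain. The published statement can fail at that value, and we determine exactly when it does. For a zero gain or a singular Jacobian, the criterion characterizes exponential stability, but not asymptotic stability.

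## I. ANTICIPATION AND LOCAL STABILITY

Learning dynamics often fail to settle at a mixed strategy Nash equilibrium. Replicator dynamics can be chaotic in rock-paper-scissors [9], and there are games in which no uncoupled dynamics on the strategy space make the equilibrium stable [5]. Derivative action addresses this by letting each player respond to a short-term forecast of the opponents. The forecast has a gain $\gamma$ and is computed by a filter of rate $\lambda$.

The main theorem of Arslan and Shamma [2] identifies the gains that give local stability for large $\lambda$. Its proof is not included in [2]. The closest earlier work is [10], where the same authors establish criteria of this form for fictitious play and gradient play. Later work considers more general filters, both for gradient play [11] and for replicator dynamics [1].

There are two standard routes to such a criterion. One applies the Routh–Hurwitz test to a quadratic with complex coefficients [4], [6], or to the associated real quartic, and then examines the resulting determinants for large $\lambda$. The complex test is applied to related game dynamics in [3]. The other route separates slow and fast modes by singular perturbation [8, Ch. 2], which at leading order does not decide the cases of equality. The text of the proof in [10] was not available for a line-by-line comparison, so our claim of simplicity is made relative to these two routes.

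The proof in this paper uses neither. We reduce the problem to pairs of poles $s,t$ and look only at $s+t$ and $1/s+1/t$. The reduction is standard, as is the idea that these sums locate the large and the small root of a quadratic. Our contribution is to replace that approximation by a direct argument. Sufficiency comes down to $|t|\cdot|1/t|=1$, and gives an explicit bound on $\lambda$. Necessity comes from the signs of the same two sums, with a short check of the cases of equality.

The "if" part of the theorem in [2] is proved in full. The "only if" part, read literally, can fail in three degenerate situations: equality in the first condition of the theorem, a zero gain, and a singular Jacobian. We prove it in all other situations, settle the first of the three completely, and show that the Jacobian cannot in general decide the other two.

Sections II and III set up the models. Section IV contains the theorem and its proof. Section V gives counterexamples for the degenerate situations. Section VI treats a single population, and Section VII concludes.

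## II. ADMISSIBLE LEARNING MODELS

We work in the setting of [2]. Let $\Delta$ be the probability simplex in $\mathbb R^n$, and let the columns of $N$ be an orthonormal basis of the vectors orthogonal to $\mathbf 1$. The strategies of $m$ players evolve by

$$\dot x^i=F^i(x^i,x^{-i}),\qquad x^i(0)\in\Delta, \tag{1}$$

where $x^{-i}$ lists the strategies of the opponents of player $i$. Fix a stationary point $x^*$ with every $x^{i*}$ in the interior of $\Delta$. We assume throughout that the $F^i$ are continuously differentiable near $x^*$. The dynamics are *admissible* if:

- For every bounded signal $z(t)$, the equation $\dot x^i=F^i(x^i,z(t))$ leaves $\Delta$ invariant.
- There is a $k\ge0$ such that $N^T(\partial F^i/\partial x^i)N=-kI$ at $x^*$ for every $i$.

Replicator dynamics have $k=0$, and stochastic fictitious play has $k=1$. It is also assumed in [2] that $x^*$ is isolated, but we will not need this.

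By the first condition, $x^i=x^{i*}+N\xi^i$ along solutions. By the second, the Jacobian of (1) in the coordinates $\xi$ is

$$J=-kI+D,$$

where $D$ has zero diagonal blocks and off-diagonal blocks $N^T(\partial F^i/\partial x^l)N$. We write the eigenvalues of $J$ as $a_i+jb_i$, with $j^2=-1$, and set $a_{\max}=\max_i a_i$.

## III. ANTICIPATORY LEARNING

For $\gamma\ge0$ and $\lambda>0$, derivative action replaces (1) by

$$\dot x^i=F^i(x^i,\,x^{-i}+\gamma\dot y^{-i}),\qquad \dot y^i=\lambda(x^i-y^i), \tag{2}$$

with $x^i(0),y^i(0)\in\Delta$. Stability is always understood within this product of simplices. With $y^i=x^{i*}+N\eta^i$, the linearization of (2) at $(x^*,x^*)$ is

$$\dot\xi=J\xi+\gamma\lambda D(\xi-\eta),\qquad \dot\eta=\lambda(\xi-\eta). \tag{3}$$

The only stability result we quote is Lyapunov's indirect method [7, Theorem 4.7 and Corollary 4.3]. An equilibrium of a continuously differentiable vector field is locally exponentially stable if and only if all eigenvalues of its linearization have negative real part. It is unstable if one of them has positive real part.

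## IV. ANALYSIS: THE CRITERION AND ITS PROOF

The conditions of [2, Theorem 1] are

$$\text{T1:}\qquad a_{\max}<0\quad\text{and}\quad a_{\max}<\frac{1-\gamma k}{\gamma};$$

$$\text{T2:}\qquad a_{\max}\ge0\quad\text{and}\quad \max_i\frac{a_i}{a_i^2+b_i^2}<\frac{\gamma}{1-\gamma k}<\frac1{a_{\max}}.$$

A positive number divided by zero is read as $+\infty$. If $J$ is singular, then T2 is undefined, and we count it as failing. We also name the case of equality in T1:

$$\text{E:}\qquad a_{\max}=\frac{1-\gamma k}{\gamma}<0.$$

Case E occurs for at most one gain, $\gamma=1/(k+a_{\max})$, and never when $k=0$.

**Theorem 1:** *Let (1) be admissible and continuously differentiable near the interior stationary point $x^*$, and let $\gamma\ge0$. The stationary point $(x^*,x^*)$ of (2) has the following properties.*

*(i) If T1 or T2 holds, it is locally exponentially stable for all sufficiently large $\lambda$.*

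*(ii) If none of T1, T2 and E holds, $\gamma>0$, and $J$ is nonsingular, it is unstable for all sufficiently large $\lambda$.*

*(iii) If neither T1 nor T2 holds, and $\gamma=0$ or $J$ is singular, it is not exponentially stable for any $\lambda$. If $\gamma=0$ and $a_{\max}>0$, it is unstable for every $\lambda$.*

*Proof:* Put $c=1-\gamma k$, so that $c\le1$.

*Step 1: The two sums.* Choose a complex basis in which $D$ is triangular, use it for both $\xi$ and $\eta$, and interleave their coordinates. The matrix of (3) becomes block triangular, with a diagonal block

$$\begin{pmatrix}\mu+\gamma\lambda(\mu+k)&-\gamma\lambda(\mu+k)\\ \lambda&-\lambda\end{pmatrix}$$

for each eigenvalue $\mu=a+jb$ of $J$. Call the eigenvalues $s,t$ of this block the *poles* of $\mu$. The trace and determinant give

$$s+t=\mu-\lambda(c-\gamma\mu),\qquad st=-\lambda\mu. \tag{4}$$

If $\mu=0$, one pole is $0$. If $\gamma=0$, the poles are $\mu$ and $-\lambda$, and the failure of T1 means $a_{\max}\ge0$. This proves (iii).

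In (i) and (ii) the matrix $J$ is nonsingular, so we may divide in (4):

$$\frac1s+\frac1t=\frac c\mu-\gamma-\frac1\lambda. \tag{5}$$

With $\alpha=c-\gamma a$ and $\beta=\gamma-c\operatorname{Re}(1/\mu)$, the real parts of the two sums are

$$\operatorname{Re}(s+t)=-(\lambda\alpha-a),\qquad \operatorname{Re}\Big(\frac1s+\frac1t\Big)=-\Big(\beta+\frac1\lambda\Big). \tag{6}$$

*Step 2: T1 or T2 holds if and only if $\alpha>0$ and $\beta>0$ for every $\mu$.* Since $|\mu|^2\beta=\gamma b^2-a\alpha$,

$$a<0\ \text{ and }\ \alpha>0\quad\Longrightarrow\quad\beta>0. \tag{7}$$

If $a_{\max}<0$, then T1 says that every $\alpha$ is positive, and (7) gives the rest. If $a_{\max}\ge0$, each side of the equivalence forces $c>0$. Indeed, T2 makes $\gamma/c$ positive and finite, while positivity of every $\alpha$ gives $c>\gamma a_{\max}\ge0$. For $c>0$, the left inequality of T2 says that every $\beta$ is positive, and the right one says that every $\alpha$ is positive.

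*Step 3: Sufficiency.* Let $\alpha,\beta>0$. All sufficiently large $\lambda$ satisfy

$$(\lambda\alpha-a)\Big(\beta+\frac1\lambda\Big)>1. \tag{8}$$

Suppose that (8) holds and one pole, say $s$, has $\operatorname{Re}s\ge0$. Then $\operatorname{Re}(1/s)\ge0$ too, so (6) gives

$$|t|\ge-\operatorname{Re}t\ge\lambda\alpha-a,\qquad \frac1{|t|}\ge-\operatorname{Re}\frac1t\ge\beta+\frac1\lambda.$$

Multiplying these contradicts (8). Hence both poles have negative real part, which proves (i).

*Step 4: Necessity.* Let $\gamma>0$, and suppose that E fails and the stationary point is stable for arbitrarily large values of $\lambda$. For these values, all poles and their reciprocals have real part at most $0$. Letting $\lambda\to\infty$ in (6) gives $\alpha\ge0$ and $\beta\ge0$ for every $\mu$. By Step 2, it remains to exclude equality.

Suppose $\alpha=0$ for some $\mu$. Then $a=c/\gamma=a_{\max}$, and $a\le0$ by (6). Since E fails, $a=0$. By (6), both poles are purely imaginary, so $\mu=-st/\lambda$ is real. Thus $\mu=0$, a contradiction.

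Suppose $\beta=0$ for some $\mu$. Since $\alpha>0$, (7) gives $a\ge0$, and so $0<c\le1$. By (6), $\operatorname{Re}(1/s)$ and $\operatorname{Re}(1/t)$ both lie in $[-1/\lambda,0]$. Therefore

$$u=1+\frac{c\lambda}{s},\qquad v=1+\frac{c\lambda}{t}$$

have nonnegative real parts, and these real parts sum to $2-c>0$. But (4) and (5) give $uv=\gamma(k-c\lambda)$, which is negative for large $\lambda$. Then $v$ is a negative multiple of $\bar u$, which forces both real parts to vanish. This contradiction proves (ii). ∎

Outside case E, the criterion therefore characterizes exponential stability for large $\lambda$. If also $\gamma>0$ and $J$ is nonsingular, it characterizes asymptotic stability, as asserted in [2].

For comparison, the complex Routh–Hurwitz test [4] amounts to $\lambda\alpha>a$ together with (8), with the right side of (8) replaced by $b^2/|\mu|^2$. Step 3 shows that this sharper bound is not needed.

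The same identities (4) settle case E.

**Proposition 1:** *In the setting of Theorem 1, suppose E holds. If $\gamma k\ge2$, or if every eigenvalue of $J$ with real part $a_{\max}$ is real, then $(x^*,x^*)$ is locally exponentially stable for all sufficiently large $\lambda$. Otherwise it is unstable for all sufficiently large $\lambda$.*

*Proof:* Eigenvalues with $a<a_{\max}$ have $\alpha>0$, so (7) and Step 3 apply to them. Now let $a=a_{\max}=c/\gamma<0$. By (4), $s+t=a+j(1+\gamma\lambda)b$. If $b=0$, the poles are the roots of $z^2-az-\lambda a$. This real quadratic has positive coefficients, so both poles have negative real part.

Let $b\ne0$. Put $g=\gamma+1/\lambda$, $u=1+gs$ and $v=1+gt$, labeled so that $|u|\ge|v|$. By (4), $uv=\gamma(k-c\lambda)>0$. Hence $v=r\bar u$ with $r=uv/|u|^2>0$, and

$$\operatorname{Re}u+\operatorname{Re}v=(1+r)\operatorname{Re}u=3-\gamma k+\frac a\lambda.$$

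If $\gamma k\ge2$, then $\operatorname{Re}u$ and $\operatorname{Re}v$ have the same sign and their sum is less than $1$. Each is then less than $1$, so both poles have negative real part.

If $\gamma k<2$, note that $2|u|\ge|\operatorname{Im}(u+v)|\ge\gamma^2\lambda|b|$, so $r\to0$ as $\lambda\to\infty$. Then $\operatorname{Re}u\to3-\gamma k>1$, so $\operatorname{Re}s>0$ for large $\lambda$. ∎

*Replicator Dynamics:* In the two-player rock-paper-scissors example of [9] and [2], $k=0$ and the eigenvalues of $J$ are $\pm j\sqrt{13}/6$. Thus $\alpha=1$ and $\beta=\gamma$, and (8) reads $1+\gamma\lambda>1$. The equilibrium is locally exponentially stable for all $\gamma>0$ and all $\lambda>0$. This includes the values $\gamma=\lambda=1$ simulated in [2].

## V. COUNTEREXAMPLES

The restrictions in Theorem 1(ii) cannot simply be dropped. Both examples have two players with two actions each. We use the coordinates $w_i=(x^i_1-x^i_2)/2$, so that $x^i=(\tfrac12+w_i,\tfrac12-w_i)$.

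*Equality in T1:* Consider stochastic fictitious play with identity reward matrices and the logit response at temperature $1$:

$$\dot w_1=\tfrac12\tanh w_2-w_1,\qquad \dot w_2=\tfrac12\tanh w_1-w_2.$$

These dynamics are admissible with $k=1$. The origin is the only stationary point, and $J$ has eigenvalues $-\tfrac12$ and $-\tfrac32$. For $\gamma=2$, case E holds, so T1 and T2 both fail. Yet by (4) the poles are the roots of

$$z^2+\tfrac12z+\tfrac12\lambda\qquad\text{and}\qquad z^2+\big(2\lambda+\tfrac32\big)z+\tfrac32\lambda.$$

The stationary point is therefore exponentially stable for every $\lambda>0$.

*Zero Gain or Singular Jacobian:* For $\theta\in\{0,1\}$, consider

$$\dot w_1=\big(\tfrac14-w_1^2\big)(\theta w_2-w_1^3),\qquad \dot w_2=\big(\tfrac14-w_2^2\big)(-\theta w_1-w_2^3).$$

These dynamics are admissible with $k=0$, and $J$ has eigenvalues $\pm j\theta/4$ at the origin. The function $V=-\tfrac12\sum_i\log(1-4w_i^2)$ satisfies $\dot V=-w_1^4-w_2^4$. So the origin is an isolated, asymptotically stable stationary point.

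Take either $\theta=1$ and $\gamma=0$, or $\theta=0$ and any $\gamma$. Then neither T1 nor T2 holds. In both cases the $x$ equation of (2) does not involve $y$, and $y$ follows $x$ through a stable linear filter. Hence $(x^*,x^*)$ is asymptotically stable for every $\lambda$.

Reversing the sign of the cubic terms leaves $J$ unchanged, but gives $\dot V=w_1^4+w_2^4$ and hence instability. No condition on $J$ can decide asymptotic stability in these cases.

## VI. SINGLE POPULATION DYNAMICS

The single population model of [2] is $\dot x=F(x,x)$, with the derivative action version

$$\dot x=F(x,\,x+\gamma\dot y),\qquad \dot y=\lambda(x-y). \tag{9}$$

Let $x^*$ be an interior stationary point. Here admissibility means that $\dot x=F(x,z(t))$ leaves $\Delta$ invariant for bounded $z(t)$, and that $N^T(\partial F/\partial x)N=-kI$ at $(x^*,x^*)$ for some $k\ge0$. The derivative is taken in the first argument of $F(x,z)$.

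**Theorem 2:** *Let $F$ be admissible and continuously differentiable near $(x^*,x^*)$. Put $D=N^T(\partial F/\partial z)N$, evaluated at $(x^*,x^*)$, and $J=-kI+D$. Then Theorem 1 and Proposition 1 hold with (9) in place of (2).*

*Proof:* The linearization of (9) is (3), and the proofs in Section IV use no property of the matrix $D$. ∎

In the single population rock-scissors-paper example of [2], $k=0$ and the eigenvalues of $J$ are $\tfrac1{12}\pm j\tfrac{\sqrt3}4$. Condition T2 becomes $\tfrac37<\gamma<12$. For $\gamma=\lambda=1$, the left side of (8) is $\tfrac56\cdot\tfrac{11}7>1$, so (9) is locally exponentially stable at these values.

## VII. CONCLUDING REMARKS

The criterion of [2] asks that the sum of each pair of poles, and the sum of their reciprocals, have negative real part to leading order in $\lambda$. Seen this way, it has a direct proof, and (8) gives a filter rate that suffices. For a positive gain and a nonsingular Jacobian, Theorem 1 and Proposition 1 together decide local stability for all large $\lambda$. The results are local and give no estimate of the basin of attraction.

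## VIII. REFERENCES

[1] H. Abdelraouf, V. Gupta, and J.S. Shamma. Stabilization limits of payoff-based higher-order replicator dynamics. arXiv:2608.15308, 2026.

[2] G. Arslan and J.S. Shamma. Anticipatory learning in general evolutionary games. In *45th IEEE Conference on Decision and Control*, pages 6289–6294, 2006.

[3] T. Chavdarova, M.I. Jordan, and M. Zampetakis. Last-iterate convergence of saddle-point optimizers via high-resolution differential equations. arXiv:2112.13826.

[4] E. Frank. On the zeros of polynomials with complex coefficients. *Bulletin of the American Mathematical Society*, **52**:144–157, 1946.

[5] S. Hart and A. Mas-Colell. Uncoupled dynamics do not lead to Nash equilibrium. *American Economic Review*, **93**(5):1830–1836, 2003.

[6] A. Hastir and R. Muolo. A generalized Routh-Hurwitz criterion for the stability analysis of polynomials with complex coefficients: application to the PI-control of vibrating structures. arXiv:2307.02823, 2023.

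[7] H.K. Khalil. *Nonlinear Systems*. Prentice Hall, third edition, 2002.

[8] P. Kokotović, H.K. Khalil, and J. O'Reilly. *Singular Perturbation Methods in Control: Analysis and Design*. Academic Press, 1986.

[9] Y. Sato, E. Akiyama, and J.D. Farmer. Chaos in learning a simple two-person game. *Proceedings of the National Academy of Sciences*, **99**(7):4748–4751, 2002.

[10] J.S. Shamma and G. Arslan. Dynamic fictitious play, dynamic gradient play, and distributed convergence to Nash equilibria. *IEEE Transactions on Automatic Control*, **50**(3):312–327, 2005.

[11] S.A. Toonsi and J.S. Shamma. Higher-order uncoupled dynamics do not lead to Nash equilibrium – except when they do. *Advances in Neural Information Processing Systems*, **36**:30267–30285, 2023.
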